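\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Attn}{\operatorname{Attn}}
\newcommand{\softmax}{\operatorname{softmax}}
\newcommand{\PKV}{\textsc{ProbeKV}}
\newcommand{\PS}{\textsc{ProbeSum}}
\newcommand{\BKV}{\textsc{BalanceKV}}

\title{Streaming Attention Approximation\\ via Control Variates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact attention keeps every past key and value in memory. Kochetkova, Sheth, Han,
Zandieh and Kapralov proved that, for keys and queries of norm at most $r$ in
$\mathbb{R}^d$, an $\varepsilon$-approximation can be maintained in space
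$\widetilde O(d\sqrt d\,e^{2r^2/\sqrt d}/\varepsilon)$. Their proof combines an online
discrepancy theorem, a merge-and-reduce tree, and a bucketing of the values by norm.

We give a short, self-contained proof that uses none of the three. Our algorithm,
\PKV{}, answers a few randomly chosen queries exactly and uses the answers to reduce the
variance of ordinary sampling. The variance bound is a telescoping sum of Pythagorean
identities. Up to logarithms, the argument also saves a factor of $\sqrt d$ in space and
a factor of $d$ in time.
\end{abstract}

\section{Introduction}

A Transformer~\cite{Vas17} produces each new token by comparing a query with the keys of
all earlier tokens and averaging their values accordingly. The cache of these keys and
values grows linearly with the context, and for long contexts it is a major cost of
inference.

\paragraph{Attention in small space.}
Independent sampling approximates attention to precision $\varepsilon$ with a number of
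tokens proportional to $1/\varepsilon^2$~\cite{ZHMK24}. The main theorem of Kochetkova
et al.~\cite[Theorem 3.1]{KSHZK25} lowers this dependence to $1/\varepsilon$. Their
algorithm, \BKV{}, repeatedly halves the cache with the self-balancing walk of Alweiss,
Liu and Sawhney~\cite{ALS21}, and the gain over sampling comes from the theorem on that
walk.

\paragraph{Independent samples suffice.}
We obtain the same gain from two independent samples, each of size about $t$. The first
is used to predict the attention scores, and it leaves a mean squared residual of order
$1/t$. The second estimates the contribution of the residuals, which divides the
variance by $t$ once more. The resulting error is of order $1/t$.

\subsection{Related Work}

The streaming algorithms known to us that achieve a $1/\varepsilon$ dependence in high
dimension all rest on discrepancy. Gong et al.~\cite{GCDM26} organize kernel
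halving~\cite{DM24} into a hierarchy and obtain an entrywise guarantee. Chen et
al.~\cite{CFI26a} prove nearly tight bounds in polylogarithmic dimension, which in their
regimes depend on $\varepsilon$ or $r$ more favorably than ours. They keep the walk and
merge-and-reduce, and add space partitioning and an exact sketch of the low-degree Taylor
terms. Liberty, Andoni and Kleiner~\cite{LAK26} use Banaszczyk's theorem to show that
small coresets exist for all bounded queries at once. The sampling bounds
of~\cite{ZHMK24,CFI26b} have elementary proofs but scale as $1/\varepsilon^2$.

Our ingredients are classical. Sampling tokens in proportion to their squared value
norms is taken from SubGen~\cite{ZHMK24}. Treating an approximation exactly and sampling
only the remainder is the method of control variates. The instances closest to ours are
the kernel control functionals of~\cite{OGC17} and Hutch++~\cite{MMMW21}, which turns
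$1/\varepsilon^2$ into $1/\varepsilon$ for trace estimation. Randomly selected keys are
used to approximate the attention kernel, outside the streaming model, in
WildCat~\cite{SM26}. Our predictor is one pass of Kaczmarz's projection
method~\cite{Kac37}. Its telescoping analysis is the usual one for online least
squares~\cite{CLW96}, and updating only on random rounds is the device of
label-efficient prediction~\cite{CLS05}. Counting exactly from a random stream position
onward, and taking medians of independent copies, follow~\cite{AMS99}. What we add is a
combination of these ideas that works in one pass, before the query is known, on an
arbitrarily ordered stream.

\subsection{Overview of Contributions}

\begin{enumerate}
\item Theorem~\ref{thm:main} establishes the guarantee
of~\cite[Theorem 3.1]{KSHZK25}, with the same hypotheses, error and success probability,
and with less space and time. The whole proof is in Appendix~\ref{app:proofs}. Its only
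outside tools are the inequalities of Cauchy--Schwarz, Markov and Hoeffding.

\item The simplification comes from changing the algorithm. Since~\cite{KSHZK25} word
their theorem in terms of \BKV{}, Appendix~\ref{app:bkv} also verifies it for that
procedure, using the same telescoping sum in place of the theorem of~\cite{ALS21}.
Theorem~\ref{thm:main} does not depend on this appendix.
\end{enumerate}

\section{Technical Overview}

We fix the problem and the notation, and then describe the two parts of the algorithm.

\subsection{Streaming Attention Approximation: Formulation and Notation}

Tokens $(q_j,k_j,v_j)\in(\mathbb{R}^d)^3$ arrive for $j=1,\dots,n$, with
$\|q_j\|_2,\|k_j\|_2\le r$. The values are unrestricted. Let $K_j$ and $V_j$ be the
matrices whose rows are the first $j$ keys and values, and let
$\Attn(q_j,K_j,V_j)=V_j^T\softmax(K_jq_j/\sqrt d)$. After reading token $j$, the
algorithm must report a vector $z_j$ with
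\begin{equation}\label{eq:goal}
\|z_j-\Attn(q_j,K_j,V_j)\|_2\le
\varepsilon\,\bigl\|\softmax(K_jq_j/\sqrt d)\bigr\|_2\,\|V_j\|_F .
\end{equation}
As in~\cite{KSHZK25}, the stream is fixed independently of the algorithm's coins, memory
counts stored numbers, and arithmetic operations, exponentials and biased coin tosses
have unit cost. The notation $\widetilde O$ hides powers of $\log n$.

Put
\[
\kappa(x,y)=\exp\bigl(\langle x,y\rangle/\sqrt d\bigr),\qquad R=e^{r^2/\sqrt d},
\]
so that $1/R\le\kappa(x,y)\le R$ whenever $x$ and $y$ are keys or queries. Attention is
the ratio $N_j/Z_j$, where
\[
N_j=\sum_{i\le j}\kappa(q_j,k_i)\,v_i,\qquad Z_j=\sum_{i\le j}\kappa(q_j,k_i).
\]
The Taylor series of the exponential shows that
$\kappa(x,y)=\langle\varphi(x),\varphi(y)\rangle$ for the standard feature map
$\varphi(x)=\bigl((x/d^{1/4})^{\otimes l}/\sqrt{l!}\bigr)_{l\ge0}$ into a Hilbert space.
This map appears only in the analysis.

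\subsection{\PS{}: Estimating the Numerator via Control Variates}

For a query known in advance, the numerator is just a running sum. We therefore select a
random set $S$ of positions, called \emph{probes}, and treat the key of each probe $a$
as such a query from the moment it arrives. At time $j$ we know
\[
w_a=\sum_{i=a}^{j}\kappa(k_a,k_i)\,v_i
\]
exactly. Given the true query $q_j$ and any coefficients $(b_a)_{a\in S}$, define the
\emph{residuals}
\begin{equation}\label{eq:res}
\Delta_i=\kappa(q_j,k_i)-\sum_{a\in S,\ a\le i}b_a\,\kappa(k_a,k_i),\qquad i\le j .
\end{equation}
Multiplying by $v_i$ and summing over $i$ gives the identity
\begin{equation}\label{eq:split}
N_j=\sum_{a\in S}b_aw_a+\sum_{i\le j}\Delta_iv_i .
\end{equation}
We compute the first sum and estimate the second by sampling.

We choose the coefficients so that the residual vanishes at every probe. By
\eqref{eq:res} this is a triangular system with positive diagonal, and forward
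substitution solves it. In feature space, each substitution projects what remains of
$\varphi(q_j)$ orthogonally to the next probe. A large prediction error at a probe
therefore removes a large part of the squared length, of which there is at most $R$ to
begin with. Since the probes are random, the errors at the other positions cannot be
large on average either.

\subsection{\PKV{}: From Sums to Attention}

The denominator $Z_j$ is the numerator of the stream in which every value is the scalar
$1$. So we run \PS{} on both streams, take medians over independent copies, and divide.
The table compares the two proofs.

\begin{center}
\begin{tabular}{lll}
\toprule
Task & In \cite{KSHZK25} & Here\\
\midrule
Error of order $1/t$ & discrepancy theorem of \cite{ALS21} & a telescoping sum\\
One pass & merge-and-reduce tree & running sums and reservoirs\\
Unequal value norms & dyadic buckets, erasure rule & sampling by squared norm\\
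High probability & tail bound for the walk & medians\\
\bottomrule
\end{tabular}
\end{center}

\section{Main Theoretical Results}

For $\varepsilon>1$ the output $z_j=0$ satisfies \eqref{eq:goal} by Cauchy--Schwarz, so
we assume $\varepsilon\le1$ throughout.

\begin{theorem}\label{thm:main}
Let $r>0$, $\varepsilon,\delta\in(0,1]$ and $n,d\ge1$. On any stream of $n$ tokens with
$\|q_j\|_2,\|k_j\|_2\le r$, with probability at least $1-\delta$, the outputs of \PKV{}
(Algorithm~\ref{alg:main}) satisfy \eqref{eq:goal} for all $j\le n$ simultaneously. In
the worst case, its memory and its time per step are respectively
\[
O\Bigl(\frac{d\,e^{2r^2/\sqrt d}}{\varepsilon}\,\log(2n)\log\frac{2nd}{\delta}\Bigr)
\qquad\text{and}\qquad
O\Bigl(\frac{d\,e^{4r^2/\sqrt d}}{\varepsilon^2}\,\log^2(2n)\log\frac{2nd}{\delta}\Bigr).
\]
\end{theorem}

Take $\delta=1/\mathrm{poly}(n)$. Since $\log d=O(\sqrt d)$, these bounds imply the
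memory $\widetilde O(d\sqrt d\,e^{2r^2/\sqrt d}/\varepsilon)$ and the time
$\widetilde O(d^2e^{4r^2/\sqrt d}/\varepsilon^2)$ of~\cite[Theorem 3.1]{KSHZK25}.

\begin{algorithm}[ht]
\caption{\PKV$(n,r,\varepsilon,\delta)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Let $t=\lceil 9R^2/\varepsilon\rceil$, and let $L$ be the least odd integer with
$L\ge8\ln(n(d+1)/\delta)$.
\STATE Run $L$ copies of \PS$(t)$ on $(q_j,k_j,v_j)_j$ and $L$ copies on
$(q_j,k_j,1)_j$, all independent. A copy that acquires more than $8t\ln(n+1)$ probes
halts, and outputs zero from then on.
\STATE At step $j$, let $\widetilde N_j$ and $\widetilde Z_j$ be the coordinatewise
medians of the two groups of outputs.
\STATE \textbf{output} $z_j=\widetilde N_j/\widetilde Z_j$ (or $0$ if
$\widetilde Z_j=0$).
\end{algorithmic}
\end{algorithm}

Appendix~\ref{app:main} derives Theorem~\ref{thm:main} from a second moment bound for
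\PS{}, which we state next.

\subsection{\PS{}}

Algorithm~\ref{alg:sum} accepts values of any dimension $s\le d$. Besides the probes, it
keeps $t$ slots, each holding one sampled token. As long as all values seen are zero,
the slots are empty and the output is $0$.

\begin{algorithm}[ht]
\caption{\PS$(t)$}\label{alg:sum}
\begin{algorithmic}[1]
\STATE $S\gets\emptyset$, $F\gets0$; create $t$ empty slots.
\FOR{$j=1,\dots,n$}
\STATE With probability $t/(t+j)$, add $j$ to $S$, store $k_j$, and set $w_j\gets0$.
\STATE $w_a\gets w_a+\kappa(k_a,k_j)\,v_j$ for every $a\in S$.
\STATE $F\gets F+\|v_j\|_2^2$.
\STATE If $v_j\ne0$, overwrite each slot with $(j,k_j,v_j)$ independently with
probability $\|v_j\|_2^2/F$.
\STATE For $i\in S$ in increasing order, set
$b_i\gets\bigl(\kappa(q_j,k_i)-\sum_{a\in S,\,a<i}b_a\kappa(k_a,k_i)\bigr)
\big/\kappa(k_i,k_i)$.
\STATE \textbf{output}
$\displaystyle\widehat N_j=\sum_{a\in S}b_aw_a+
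\frac1t\sum_{\text{slots }(i,k_i,v_i)}\frac{F\,\Delta_i\,v_i}{\|v_i\|_2^2}$,
with $\Delta_i$ computed from \eqref{eq:res}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sum}
For every integer $t\ge1$ and every step $j$, the output of \PS$(t)$ satisfies
\[
\E\,\|\widehat N_j-N_j\|_2^2\le\frac{R^2\,j\,\|V_j\|_F^2}{t^2}.
\]
The algorithm uses memory $O(d(|S|+t))$ and time $O(d(|S|+t)^2)$ per step, and the final
set of probes satisfies $\E|S|\le t\ln(n+1)$.
\end{theorem}

The proof is in Appendix~\ref{app:sum}.

\section{Conclusion}

The $1/\varepsilon$ space bound for streaming attention follows from a variance
calculation for independent samples. The only properties of $\kappa$ that we used are
that it is positive semidefinite, lies in $[1/R,R]$, and can be evaluated in time
$O(d)$. Unlike \BKV{}, our summary contains running sums as well as tokens, so it is not
a weighted subset of the cache. We have not evaluated it experimentally.

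\appendix

\section{Full Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
There are $2L$ copies, each with $O(t\log(2n))$ probes, so Theorem~\ref{thm:sum} gives
the memory and time bounds.

\emph{Medians.} Fix a step and one of the $d+1$ coordinates being estimated, and let
$\sigma^2$ be the mean squared error of \PS{} in that coordinate. By Markov's
inequality, a copy halts with probability at most $1/8$, and without the halting rule it
errs by more than $3\sigma$ with probability at most $1/9$. So each copy errs by more
than $3\sigma$ with probability below $1/4$. The median does so only if at least half of
the $L$ copies do, which by Hoeffding's inequality has probability at most
$e^{-2L(1/4)^2}\le\delta/(n(d+1))$. Take a union bound over steps and coordinates, and
sum the squared errors over coordinates. By Theorem~\ref{thm:sum}, with probability at
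least $1-\delta$, for every $j$,
\begin{equation}\label{eq:med}
\|\widetilde N_j-N_j\|_2\le\frac{3R\sqrt j\,\|V_j\|_F}{t},
\qquad
|\widetilde Z_j-Z_j|\le\frac{3Rj}{t}.
\end{equation}

\emph{Division.} Put $M_j=\bigl(\sum_{i\le j}\kappa(q_j,k_i)^2\bigr)^{1/2}\|V_j\|_F$, so
that the right side of \eqref{eq:goal} is $\varepsilon M_j/Z_j$. From $\kappa\ge1/R$ and
Cauchy--Schwarz,
\begin{equation}\label{eq:basic}
\sqrt j\,\|V_j\|_F\le RM_j,\qquad j\le RZ_j,\qquad \|N_j\|_2\le M_j .
\end{equation}
As $t\ge9R^2/\varepsilon$, the two errors in \eqref{eq:med} are at most
$\varepsilon M_j/3$ and $\varepsilon Z_j/3$. In particular $\widetilde Z_j\ge2Z_j/3>0$.
The triangle inequality gives
\begin{equation}\label{eq:ratio}
\Bigl\|\frac{\widetilde N_j}{\widetilde Z_j}-\frac{N_j}{Z_j}\Bigr\|_2
\le\frac1{\widetilde Z_j}
\Bigl(\|\widetilde N_j-N_j\|_2+\|N_j\|_2\,\frac{|\widetilde Z_j-Z_j|}{Z_j}\Bigr),
\end{equation}
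and this is at most
$\frac{3}{2Z_j}\cdot\frac{2\varepsilon M_j}{3}=\varepsilon M_j/Z_j$.
\end{proof}

\subsection{Theoretical Guarantees of \PS{}}\label{app:sum}

\begin{lemma}\label{lem:res}
At step $j$, the residuals satisfy $\E\sum_{i\le j}\Delta_i^2\le R^2j/t$.
\end{lemma}

\begin{proof}
For $0\le i\le j$ let $y_i=\varphi(q_j)-\sum_{a\in S,\,a\le i}b_a\varphi(k_a)$, and for
$i\ge1$ put
\[
g_i=\langle y_{i-1},\varphi(k_i)\rangle,\qquad D_i=\|y_{i-1}\|^2-\|y_i\|^2 .
\]
By \eqref{eq:res}, $\Delta_i=\langle y_i,\varphi(k_i)\rangle$. The coefficients are
computed in increasing order, so $g_i$ is determined by $S\cap\{1,\dots,i-1\}$ and is
independent of the event $i\in S$. There are two cases.
\begin{itemize}
\item With probability $i/(t+i)$ we have $i\notin S$. Then $y_i=y_{i-1}$, so
$\Delta_i=g_i$ and $D_i=0$.
\item With probability $t/(t+i)$ we have $i\in S$. Then $b_i=g_i/\|\varphi(k_i)\|^2$, so
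$y_i$ is the orthogonal projection of $y_{i-1}$ onto $\varphi(k_i)^\perp$. Hence
$\Delta_i=0$ and, by Pythagoras, $D_i=g_i^2/\|\varphi(k_i)\|^2\ge g_i^2/R$.
\end{itemize}
Therefore
\[
\E\,\Delta_i^2=\frac{i}{t+i}\,\E\,g_i^2\le\frac{Ri}{t}\,\E D_i\le\frac{Rj}{t}\,\E D_i .
\]
Now sum over $i$. The $D_i$ telescope to at most $\|y_0\|^2=\kappa(q_j,q_j)\le R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
Write $F_i=\|V_i\|_F^2$. If $F_j=0$, then $\widehat N_j=N_j=0$. Otherwise a given slot
holds a token $i$ with $v_i\neq0$ at time $j$ with probability
\[
\frac{\|v_i\|_2^2}{F_i}\prod_{l=i+1}^{j}\frac{F_{l-1}}{F_l}=\frac{\|v_i\|_2^2}{F_j},
\]
independently of $S$ and of the other slots. Conditionally on $S$, the $t$ vectors
$F_j\Delta_iv_i/\|v_i\|_2^2$ contributed by the slots are thus independent. Each has
mean $\sum_{i\le j}\Delta_iv_i$ and expected squared norm at most
$F_j\sum_{i\le j}\Delta_i^2$. By \eqref{eq:split}, $\widehat N_j-N_j$ is the deviation
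of their average from its mean. Hence, by Lemma~\ref{lem:res},
\[
\E\,\|\widehat N_j-N_j\|_2^2\le\frac{F_j}{t}\,\E\sum_{i\le j}\Delta_i^2
\le\frac{R^2jF_j}{t^2}.
\]

Each probe and each slot occupies $O(d)$ numbers. Each of the $|S|$ coefficients and $t$
sampled residuals needs at most $|S|+1$ values of $\kappa$, which are computed in time
$O(d)$ apiece and are not stored. The remaining work is $O(d(|S|+t))$. Finally,
$\E|S|=\sum_{j\le n}t/(t+j)\le t\ln(n+1)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{The Guarantee for \BKV{}}\label{app:bkv}

Here we prove \cite[Theorem 3.1]{KSHZK25} for its original algorithm. The error
accounting condenses that of~\cite{KSHZK25}. Lemma~\ref{lem:walk} is due, up to
constants, to~\cite{ALS21}; see~\cite{DM24} for a Hilbert space version. We prove it by
running the telescoping sum of Lemma~\ref{lem:res} backwards in time.

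\paragraph{The walk.}
Let $c\ge1$, and let $x_1,x_2,\dots$ be fixed vectors of norm at most $1$ in a Hilbert
space. Set $u_0=0$ and $u_i=u_{i-1}+\eta_ix_i$, where $\eta_i$ is a random sign with
conditional mean $\mu_i=-\langle u_{i-1},x_i\rangle/c$. If $|\mu_i|>1$, the walk
\emph{fails}. For the analysis, we let it continue with $\eta_i=\mu_i$ at such steps.

\begin{lemma}\label{lem:walk}
For every fixed $m$ and $y$, $\Pr\bigl[|\langle u_m,y\rangle|>c\|y\|\bigr]\le2e^{-c/8}$.
\end{lemma}

\begin{proof}
Define deterministic vectors by $y_m=y$ and $y_{i-1}=y_i-g_ix_i/c$, where
$g_i=\langle x_i,y_i\rangle$. Then
$\langle u_i,y_i\rangle=\langle u_{i-1},y_{i-1}\rangle+(\eta_i-\mu_i)g_i$. So
$\langle u_m,y\rangle$ is a sum of martingale differences bounded by $2|g_i|$. Also
$\|y_i\|^2-\|y_{i-1}\|^2=(2-\|x_i\|^2/c)\,g_i^2/c\ge g_i^2/c$, which telescopes to
$\sum_ig_i^2\le c\|y\|^2$. Azuma's inequality bounds the probability of a deviation
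beyond $\lambda$ by $2\exp(-\lambda^2/(8\sum_ig_i^2))$. Take $\lambda=c\|y\|$.
\end{proof}

\paragraph{The algorithm.}
Take $c=30\ln(n/\delta)$ with $\delta=1/\mathrm{poly}(n)\le1/2$, batch size
$t=\lceil12c\sqrt d\,R^2\log_2(2n)/\varepsilon\rceil$, and
$T=\max\{0,\lceil\log_2(n/t)\rceil\}$. \BKV{} sends each pair $(k,v)$ with $v\neq0$ to a
bucket labeled by a power of two $B$ with $B/2\le\|v\|_2\le B$. It erases the buckets
with $B\le\varepsilon\max_{i\le j}\|v_i\|_2/(2nR)$. One further bucket, which has $B=1$
and is never erased, receives the pairs $(k,1)$.

A bucket consists of lists $C^0,\dots,C^T$, and new pairs enter $C^0$. For
$l=0,\dots,T-1$ in turn, whenever the bucket's arrival count reaches a multiple of
$2^lt$, the walk is run on the vectors $\varphi(k)\otimes v/(\sqrt R\,B)$ for
$(k,v)\in C^l$. The smaller sign class moves to $C^{l+1}$, and $C^l$ is emptied. The
output is $\widetilde N_j/\widetilde Z_j$, where $\widetilde N_j$ is the total of
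$\sum_l2^l\sum_{(k,v)\in C^l}\kappa(q_j,k)v$ over the surviving value buckets, and
$\widetilde Z_j$ is the same expression for the further bucket.

\paragraph{Error.}
Fix an orthonormal basis of the span of the values; it has at most $\min\{n,d\}$
elements $h$. (For the further bucket, take $h=1$.) Apply Lemma~\ref{lem:walk} to each
of the $O(n)$ walks, conditionally on its input. Use $y=x_i$ just before each step $i$,
and every $y=\varphi(q_j)\otimes h$ at the end. Except with probability
$O(n^3e^{-c/8})=1/\mathrm{poly}(n)$, no walk fails, and every walk satisfies
$\|\sum_i\eta_i\kappa(q_j,k_i)v_i\|_2\le c\sqrt d\,RB$ for all $j$, the sum running over
its input.

A walk at level $l$ changes the estimate by $\pm2^l$ times this sum. A bucket with $n_B$
arrivals has run at most $n_B/(2^lt)$ such walks, so its total error is at most
$Tc\sqrt d\,R\,n_BB/t$. Over the value buckets,
$\sum_Bn_BB\le2\sum_{i\le j}\|v_i\|_2\le2\sqrt j\,\|V_j\|_F$. By \eqref{eq:basic} and the
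choice of $t$, the walks cause an error of at most $\varepsilon M_j/6$ in the numerator
and $\varepsilon Z_j/6$ in the denominator. Each erased value has norm at most
$\varepsilon\|V_j\|_F/(2n)$, so the erased pairs contribute at most $\varepsilon M_j/2$
to $N_j$. Thus \eqref{eq:ratio} is at most
$\frac{6}{5Z_j}\bigl(\frac16+\frac12+\frac16\bigr)\varepsilon M_j=\varepsilon M_j/Z_j$,
which is \eqref{eq:goal}.

\paragraph{Memory and time.}
If $t\ge n$, at most $2t$ pairs are stored and no walk is run. Otherwise
$R/\varepsilon\le t<n$, so $O(\log(nR/\varepsilon))=O(\log n)$ buckets survive at any
time. Every list has at most $t$ pairs, by induction on $l$, because $C^{l+1}$ never
holds more than two batches from $C^l$. A step runs at most $2T$ walks. Each takes time
$O(dt^2)$, since
$\langle\varphi(k)\otimes v,\varphi(k')\otimes v'\rangle=\kappa(k,k')\langle v,v'\rangle$.
The memory is therefore $\widetilde O(dt)=\widetilde O(d\sqrt d\,R^2/\varepsilon)$, and
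the time per step is $\widetilde O(dt^2)=\widetilde O(d^2R^4/\varepsilon^2)$. \qed

\end{document}
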